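\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Distribution-free margins of error for bounds on the probability of treatment benefit, with any fixed number of arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability that an individual benefits from treatment can in general only be bounded. We ask which definitions of benefit allow the sharp bounds to be estimated with a distribution-free margin of error, and how small that margin can be. We consider independent units, known assignment probabilities and a fixed number $K$ of arms. For every bounded function of the $K$ potential outcomes, we determine the minimax margin in a balanced randomized experiment, up to a factor $n^{o(1)}$, in terms of a combinatorial quantity. The plug-in estimator attains it up to such a factor. For probabilities of events there is a gap. Either no estimator of the bound has a smaller margin than the constant $1/2$, or the margin is at most of order $n^{-1/\max(2,K-1)}$, up to logarithms. This exponent is sharp for every $K$: slower polynomial rates than $n^{-1/2}$ first appear with four arms. No smoothness or dimension restriction is placed on the outcomes. With three or more arms the usual uniform convergence argument can fail even at the root-$n$ rate, and we replace it with hypergraph containers.
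\end{abstract}

\section{Introduction}
\subsection{Motivation}

An average treatment effect does not say how many people a treatment helps. With potential outcomes $Y(1)$ under control and $Y(2)$ under treatment, that question concerns the probability an individual benefits from treatment (PIBT),
\[
\pr\{Y(2)-Y(1)>\delta\}.
\]
An experiment reveals only the two marginal distributions, and these confine PIBT to the bounds of \citet{makarov}. \citet{ruiz} showed that the plug-in estimates of these bounds have a margin of error that is known before any data are collected and holds for every outcome distribution. This makes a power analysis possible. They left open whether the tighter bounds of \citet{firpo} can be treated in the same way.

The same question arises for every other definition of benefit. A study may have several doses, several competing treatments, or several endpoints. We may then ask how many individuals improve with each increase in dose, do best on a given treatment, or improve on all endpoints at once. Definition \ref{def:score} covers all of these.

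\begin{definition}[Benefit score]\label{def:score}
Let $K\ge2$, let $Y(k)$ take values in a standard Borel space $\Y_k$, and put $\Y=\Y_1\times\dots\times\Y_K$. A \emph{score} is a Borel function $c$ on $\Y$ with infimum $0$ and supremum $1$. The quantity of interest is
\[
\theta:=\E\,c\{Y(1),\dots,Y(K)\}.
\]
An \emph{event} is a nonempty proper Borel subset $S$ of $\Y$, identified with the score $\ind_S$.
\end{definition}

Every bounded, nonconstant Borel function becomes a score after rescaling. Our goal is to find, for each score, the best distribution-free margin of error for the sharp bounds on $\theta$.

\subsection{Overview of our contributions}

Throughout, units are independent and identically distributed, assignment probabilities are known and bounded away from zero, and $K$ is fixed. Lower bounds refer to 90\% confidence in an experiment with equal assignment probabilities.

Theorem \ref{thm:score} determines the minimax margin of error for every score, up to a factor $n^{o(1)}$ that does not depend on the score. The answer is expressed through finite tables of potential outcomes. It measures how much score can be lost when each arm's outcome must be taken from a different individual.

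Theorem \ref{thm:event} specializes to events, where a single integer $d$ plays a role like that of the Vapnik--Chervonenkis dimension in classification. If $d$ is infinite, there is no useful margin of error at any sample size. If $d$ is finite and $n\ge d$, then up to logarithms the margin lies between
\[
(d/n)^{1/2}\qquad\text{and}\qquad(d/n)^{1/\max(2,K-1)}.
\]
The two agree for two and three arms. For each $K\ge4$ we exhibit an event, defined by finitely many linear inequalities, whose rate is $n^{-1/(K-1)}$. Thus the slowest possible rate is set by the number of arms, whatever the outcome spaces are.

Section \ref{sec:app} gives applications. For an event defined by pairwise comparisons of real outcomes, the upper bound has a vanishing distribution-free margin exactly when the comparisons form no directed cycle, and the rate is then root-$n$ up to logarithms. Appendix \ref{app:scope} discusses finite populations and simultaneous inference across thresholds. All proofs of the main results are in Appendix \ref{app:proofs}.

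\subsubsection{Existing work: estimating sharp bounds}

For two arms, \citet{fan} give asymptotic inference for the Makarov bounds. The finite-sample margin of \citet{ruiz} rests on uniform convergence of empirical distribution functions, and \citet{fava} extends it to covariate-adjusted outcomes. \citet{ober} and \citet{ji} treat broader classes of scores through optimal transport and its dual. \citet{zhang} derive sharp bounds on the probability mass function of the individual effect. For several arms, \citet{gao} express the bounds as multi-marginal transport problems and obtain rates for quadratic scores.

Rates for empirical transport costs between two distributions are well understood under smoothness or metric entropy conditions \citep{nwr,manole,hundrieser}. The usual upper bound controls an empirical process indexed by dual solutions. For two arms and an event, that method also gives the rate $(d/n)^{1/2}$, because the dual solutions are then indicators from a class of Vapnik--Chervonenkis dimension at most $d$. The main content of our upper bounds is therefore the case $K\ge3$, where Appendix \ref{app:scope} shows that the method can fail. We are not aware of a published rate for arbitrary events with three or more arms.

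Two of our tools are borrowed. The upper bound uses the hypergraph container method of \citet{bms} and \citet{saxton}, which \citet{blais} applied in its graph form to property testing. Lemma \ref{lem:container} is a version of the container lemma, and we include a short proof. The lower bound uses priors with matching moments, following \citet{lepski}, \citet{cai} and \citet{wu}. \citet{nwr} used such priors for transport costs.

\subsection{Assumptions}

\begin{assumption}[Sampling and consistency]\label{as:iid}
The vectors $\{X_i,W_i,Y_i(1),\dots,Y_i(K)\}$, $i=1,\dots,n$, are independent and identically distributed. We observe the covariate $X_i$, the arm $W_i\in\{1,\dots,K\}$, and $Y_i=Y_i(W_i)$.
\end{assumption}

\begin{assumption}[Ignorability with known propensity scores]\label{as:ign}
Given $X_i$, the arm $W_i$ is independent of the potential outcomes. The functions $e_k(x):=\pr(W_i=k\mid X_i=x)$ are known and are at least $\underline e>0$.
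\end{assumption}

We write $[m]=\{1,\dots,m\}$. The letter $C$ denotes a positive constant that depends only on $K$ and may change from line to line.

\section{PIBT bounds with $K$ arms}
\subsection{The target bounds and their estimators}

Let $P_k$ be the distribution of $Y(k)$. Given these marginals, the sharp bounds on $\theta$ are
\[
\theta^L:=\inf_\pi\int c\,d\pi,\qquad \theta^U:=\sup_\pi\int c\,d\pi,
\]
where $\pi$ ranges over the couplings of $P_1,\dots,P_K$. Since $1-\theta^L$ is the upper bound for the score $1-c$, we state all results for $\theta^U$.

Sub-groups are included in this formulation. Append a sub-group label $\ell(X)\in[L]$ to every outcome, and set the score to zero unless all $K$ labels agree. Then $\theta^U$ is the population-weighted average of the sub-group upper bounds.

\begin{definition}[Tables and splices]
A \emph{table} is a list of rows $z_1,\dots,z_m\in\Y$, with repetition allowed. Each $\bi=(i_1,\dots,i_K)\in[m]^K$ defines a \emph{splice} $\{z_{i_1}(1),\dots,z_{i_K}(K)\}$, whose score we denote by $c[\bi]$. The splice is \emph{rainbow} if $i_1,\dots,i_K$ are distinct. For an array $f\in\R^{K\times m}$, put $f[\bi]:=\sum_kf_{ki_k}$. We write $c[i]$ and $f[i]$ when $\bi=(i,\dots,i)$.
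\end{definition}

For a table and weights $w\in[0,\infty)^{K\times m}$, define
\begin{equation}\label{eq:T}
T(w):=\max\Big\{\sum_{\bi}\pi(\bi)c[\bi]\ :\ \pi\ge0,\ \ \sum_{\bi:\,i_k=i}\pi(\bi)\le w_{ki}\ \text{ for all }k,i\Big\}.
\end{equation}
We call a feasible $\pi$ a \emph{plan}. The plug-in estimator uses the table of the $n$ sampled individuals, with inverse probability weights:
\[
\hat\theta^U:=\frac{T(w)}{n},\qquad w_{ki}:=\frac{\ind\{W_i=k\}}{e_k(X_i)}.
\]
Unobserved outcomes have weight zero, so $\hat\theta^U$ is a function of the data.

\begin{remark}[Computational complexity]
The estimator is the value of a linear program with $n$ capacity constraints and at most $(n/K)^K$ variables. It has no tuning parameter.
\end{remark}

\subsection{The main results}

The data reveal one entry in each row, so only rainbow splices can be assembled from them. The next definition measures the resulting loss.

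\begin{definition}[Splicing gap]\label{def:gap}
Let $\gamma_m$ be the supremum of the $\gamma>0$ for which there are a table with $m$ rows and an array $\phi\in[0,\infty)^{K\times m}$ such that
\begin{equation}\label{eq:gap}
c[i]\ge\phi[i]+\gamma\ \text{ for every row }i,\qquad c[\bi]\le\phi[\bi]\ \text{ for every rainbow }\bi.
\end{equation}
Set $\gamma_m=0$ if there is no such $\gamma$. Define
\[
\rho_n:=\max_{1\le m\le n}\gamma_m\,(m/n)^{1/2}.
\]
\end{definition}

One can read $\phi$ as a price on each entry of the table. Every row scores at least $\gamma$ above its price, while no rainbow splice scores above its price. Note that $1=\gamma_1\ge\gamma_2\ge\cdots$, so $\rho_n\ge n^{-1/2}$.

As a benchmark, consider the experiment with $e_k\equiv1/K$ and no covariates. The \emph{minimax margin} $\eps_n^*$ is the infimum of the $\eps$ for which some estimator $\tilde\theta$ satisfies $\pr(|\tilde\theta-\theta^U|\le\eps)\ge0.9$ under every distribution of the potential outcomes.

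\begin{theorem}[The margin of error for any score]\label{thm:score}\ \\
\textbf{Case 1: the plug-in estimator.} Under Assumptions \ref{as:iid} and \ref{as:ign}, with probability at least $1-\alpha$,
\[
|\hat\theta^U-\theta^U|\le\eps_{n,\alpha}:=\frac1{\underline e}\left[C\rho_n\log^2(2n)+\Big\{\frac{\log(2/\alpha)}{2n}\Big\}^{1/2}\right].
\]
\textbf{Case 2: all estimators.} For every score and every $n\ge C$,
\[
\eps_n^*\ge\rho_n\exp\{-C(\log n\,\log\log n)^{1/2}\}.
\]
\end{theorem}

For events, the sequence $\gamma_m$ cannot decay slowly unless it does not decay at all.

\begin{definition}[Splicing dimension]
The \emph{splicing dimension} $d$ of an event $S$ is the largest number of rows in a table whose rows all lie in $S$ and whose rainbow splices all lie outside $S$. It is infinite if there are arbitrarily large such tables.
\end{definition}

For two arms, $d$ is the size of the largest induced matching in the bipartite graph $S$. The event $Y(2)-Y(1)>\delta$ has $d=1$.

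\begin{theorem}[The gap for events]\label{thm:event}
Let $S$ be an event with splicing dimension $d$, and let $q=\max(2,K-1)$.\\
\textbf{Case 1.} If $d=\infty$, then $\eps_n^*=1/2$ for every $n$.\\
\textbf{Case 2.} If $d\le n$, then $\rho_n\le(K-1)(d/n)^{1/q}$. If also $n\ge C$, then
\[
\frac{(d/n)^{1/2}}{C\log^6n}\ \le\ \eps_n^*\ \le\ C\,(d/n)^{1/q}\log^2n,
\]
and the plug-in estimator attains the upper bound.\\
\textbf{Case 3.} For every $K\ge4$ and $L\ge1$ there is an event with $d=L(K-1)$ such that, for all $n\ge\max(d,C)$,
\[
\eps_n^*\ \ge\ \frac{(d/n)^{1/(K-1)}}{C\log^{14}n}.
\]
\end{theorem}

\begin{remark}[Confidence limits for $\theta$ itself]
By Theorem \ref{thm:score}, $\hat\theta^U+\eps_{n,\alpha}$ is an upper confidence limit for $\theta$ at level $1-\alpha$. Conversely, in the benchmark experiment the distribution of the data does not depend on the coupling. A 95\% upper limit that is always valid for $\theta$ is therefore valid for $\theta^U$. If it is also at most $\theta^U+\eps$ with probability $0.95$ under every distribution, then $\eps\ge\eps_n^*$.
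\end{remark}

\subsection{A power analysis with Theorem \ref{thm:event}}

Suppose the target margin is $\eps$ and $d$ is finite. We ignore logarithms and factors that depend on $K$ and $\underline e$. With two or three arms, the required sample size is $d/\eps^2$ for every event. With more arms, $d/\eps^{K-1}$ always suffices, and some events need that many. In the worst case, halving the margin multiplies the sample size by four with three arms, by eight with four arms, and by sixteen with five.

\section{Application: definitions of benefit in multi-arm studies}\label{sec:app}
\subsection{Pairwise comparisons of real outcomes}

Take $\Y=\R^K$ and a directed graph on the arms, without loops. A \emph{comparison system} is an event that requires, for each arc $j\to k$, either $Y(k)-Y(j)>\delta_{jk}$ or $Y(k)-Y(j)\ge\delta_{jk}$. It is \emph{acyclic} if the graph has no directed cycle.

\begin{proposition}\label{prop:compare}
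If an event is a union of $r$ acyclic comparison systems, then $\rho_n\le K(r/n)^{1/2}$. A comparison system with a directed cycle has $d=\infty$.
\end{proposition}

The first statement covers the events that a given arm is best, that the outcome rises by more than $\delta$ at every dose, or that the strict ranking of the arms belongs to a given set. The complement of a comparison system is a union of single comparisons. So the lower bound $\theta^L$ for any comparison system has a root-$n$ margin, up to logarithms.

The event $a<Y(2)-Y(1)\le b$ is a cycle of length two. \citet{firpo} showed that Makarov bounds need not be sharp for such probabilities. For outcomes unrestricted on $\R$, Proposition \ref{prop:compare} settles the question of \citet{ruiz} for the sharp bounds on this event. The lower bound has a vanishing distribution-free margin, and the upper bound has none.

\subsection{Pairing treatments with endpoints}

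Suppose each outcome is a vector $\{Y_1(k),\dots,Y_K(k)\}$ of $K$ real endpoints, and treatment $k$ was designed to raise endpoint $k$. The intended pairing is the best one for an individual when
\begin{equation}\label{eq:pair}
\sum_kY_k(k)\ \ge\ \sum_kY_{\sigma(k)}(k)\quad\text{for every permutation }\sigma\text{ of }[K].
\end{equation}
Let $S_L$ be this event with $L$ sub-group labels appended. It supplies Case 3 of Theorem \ref{thm:event}.

\begin{proposition}\label{prop:pair}
The event $S_L$ has $d=L(K-1)$ and $\gamma_m\ge\lceil m/L\rceil^{-1/(K-1)}/(2K\cdot K!)$.
\end{proposition}

\section{Discussion}

Our results give the order of the sample size, but their constants grow quickly with $K$ and are too large for numerical planning. For the Makarov bounds in a completely randomized experiment, the margin of \citet{ruiz} is smaller, having explicit constants and no factor $\log^2n$. We use covariates only for weighting and for forming sub-groups.

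Two questions remain. We do not know whether the factor $n^{o(1)}$ in Theorem \ref{thm:score} can always be reduced to a power of $\log n$. We also do not know whether every exponent between $1/(K-1)$ and $1/2$ is the rate of some event.

\newpage
\appendix

\section{More on the scope of our results}\label{app:scope}

\subsection{Finite populations}

Hold the $n$ individuals fixed, and assign their arms independently with known probabilities of at least $\underline e$. Then
\[
n^{-1}\sum_ic\{Y_i(1),\dots,Y_i(K)\}\le\hat\theta^U+\eps_{n,\alpha}
\]
with probability at least $1-\alpha$ over the assignment alone. This follows from Lemma \ref{lem:table} with $u_i=1$, together with \eqref{eq:mcd}.

\subsection{All thresholds at once}

Let the events $S_\delta$ shrink as $\delta$ grows, and compute $\eps_{n,\alpha}$ from the supremum of $\rho_n$ over $\delta$. With probability at least $1-\alpha$,
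\[
\sup_\delta|\hat\theta^U(\delta)-\theta^U(\delta)|\le\eps_{n,\beta}+1/n,\qquad\beta=\alpha/(2n+2).
\]
Indeed, both functions are monotone in $\delta$. For $j=0,\dots,n$, consider the interval on which $j/n\le\theta^U(\delta)<(j+1)/n$. The event that $\hat\theta^U(\delta)>(j+1)/n+\eps_{n,\beta}$ somewhere on this interval is an increasing union of events for single thresholds, so it has probability at most $\beta$. The same holds for $\hat\theta^U(\delta)<j/n-\eps_{n,\beta}$. A union bound gives the claim.

\subsection{Why uniform convergence is not enough}

Take $K=3$ and nonnegative integer outcomes. Let $D_h$ be the set of positions at which the binary expansion of $h$ has a one, and let
\[
S=\{y(2)<y(3)\}\cup\{y(2)=y(3),\ y(1)\in D_{y(2)}\}.
\]
Given three rows in $S$, either $z_i(2)<z_j(3)$ for some $i\ne j$, or all six entries in the last two columns are equal. Either way, a rainbow splice lies in $S$. So $d=2$, and the margin is root-$n$ up to logarithms.

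Now suppose $Y(2)=Y(3)=h$ surely and $P_1(D_h)<1$. Then $\theta^U=P_1(D_h)$. Any optimal nonnegative dual solution has first component equal to $\ind_{D_h}$ almost surely. The sets $D_h$ range over all finite sets, so the dual solutions obey no distribution-free uniform law of large numbers.

\section{Proofs of the main theoretical results}\label{app:proofs}
\subsection{Overview}

Call $f\in[0,1]^{K\times m}$ a \emph{cover} of a table if $f[\bi]\ge c[\bi]$ for every $\bi$. Linear programming duality gives
\begin{equation}\label{eq:dual}
T(w)=\min_{\text{covers }f}\ \sum_{k,i}f_{ki}w_{ki}.
\end{equation}
Hence $T$ is nondecreasing, positively homogeneous, superadditive, and $1$-Lipschitz for the $\ell_1$ norm.

There may be too many covers for a union bound. Lemmas \ref{lem:container} and \ref{lem:table} show that every cover dominates an array, drawn from a short list, that nearly covers the rows of the table. Lemmas \ref{lem:tight}--\ref{lem:scale} give the lower bounds. We use the standard inequalities of Hoeffding, McDiarmid and Efron--Stein; see \citet{blm}.

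It is convenient to write
\[
\Psi(m):=m^{1/2}\rho_m=\max_{m'\le m}\gamma_{m'}\sqrt{m'}.
\]
This function is nondecreasing, and $\Psi(1)=1$. Since $\gamma_m$ is nonincreasing,
\begin{equation}\label{eq:growth}
\Psi(v)\le\Psi(u)\{1+(v/u)^{1/2}\}\qquad(u,v\ge1).
\end{equation}

\subsection{Some key lemmas}

\begin{lemma}[Containers]\label{lem:container}
Let $B$ be a nonempty finite set, let $H\subseteq B^K$, and put $\kappa=K^{-2K}/4$. Suppose every sequence of $m$ elements of $B$ has $K$ entries, in distinct positions, that in some order form a member of $H$. Then there is a list of at most $K(|B|+1)^{Km/\kappa}$ pairs $(k,Q)$, with $Q\subseteq B$ and $|Q|\ge\kappa|B|$, with the following property. Whenever $A_1,\dots,A_K\subseteq B$ and $A_1\times\dots\times A_K$ is disjoint from $H$, some listed pair has $Q\cap A_k=\emptyset$.
\end{lemma}

\begin{proof}
For $K$ sequences of elements of $B$, an \emph{edge} is a choice of one position from each sequence whose entries, in that order, form a member of $H$. A \emph{matching} is a set of edges that uses no position twice. Let $\nu$ denote the largest size of a matching. Let $R_1,\dots,R_K$ be independent and uniform on $B^m$.

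We first show that
\begin{equation}\label{eq:nu0}
\nu_0:=\E\,\nu(R_1,\dots,R_K)\ge m/(2K^K).
\end{equation}
Draw one uniform sequence of length $Km$. Remove members of $H$ from it until fewer than $m$ positions remain. This removes at least $(K-1)m/K\ge m/2$ members. Independently, deal the $Km$ positions uniformly at random into $K$ sequences of length $m$. These are distributed as $R_1,\dots,R_K$. Each removed member becomes an edge with probability at least $K^{-K}$, which proves \eqref{eq:nu0}.

Given $A_1,\dots,A_K$, we build sequences $F_1,\dots,F_K$ in turn, with the entries of $F_k$ in $A_k$. At stage $k$, for every value of $\omega=(R_{k+1},\dots,R_K)$, we maintain a matching $\mathcal M(\omega)$ for $(F_1,\dots,F_k,\omega)$. Initially $F_k$ and all the $\mathcal M(\omega)$ are empty. Say that $i\in B$ \emph{extends} $\mathcal M(\omega)$ if, on appending $i$ to $F_k$, an edge through the new position can be added to $\mathcal M(\omega)$. Let $Q_k$ be the set of $i$ that currently extend $\mathcal M(\omega)$ with probability at least $\kappa$.

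While $Q_k$ meets $A_k$, append an element of $Q_k\cap A_k$ to $F_k$. Enlarge each $\mathcal M(\omega)$ that it extends, breaking ties by a fixed rule. Each step raises $\E|\mathcal M(\omega)|$ by at least $\kappa$. For $k<K$ we have $|\mathcal M(\omega)|\le m$, so there are at most $m/\kappa$ steps. For $k=K$ there are none, because $A_1\times\dots\times A_K$ is disjoint from $H$. The final $Q_k$ is disjoint from $A_k$ and is determined by $F_1,\dots,F_k$. This gives the stated count. It remains to show that $|Q_k|\ge\kappa|B|$ for some $k$.

Suppose not. Put $\nu_k=\E\,\nu(F_1,\dots,F_k,\omega)$, so that $\nu_k\ge\E|\mathcal M(\omega)|$ and $\nu_K=0$. Take any matching for $(F_1,\dots,F_{k-1},R_k,\omega)$. At most $(K-1)|\mathcal M(\omega)|$ of its edges share a position with the final $\mathcal M(\omega)$. Each of its other edges uses an entry of $R_k$ that extends $\mathcal M(\omega)$. A given entry of $R_k$ does so with probability at most $|Q_k|/|B|+\kappa<2\kappa$. Hence
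\[
\nu_{k-1}\le(K-1)\nu_k+2\kappa m.
\]
Iterating gives $\nu_0<2\kappa mK^K=m/(2K^K)$, which contradicts \eqref{eq:nu0}.
\end{proof}

\begin{lemma}[Random weights on a fixed table]\label{lem:table}
Fix a table with $N$ rows. Let the vectors $(w_{1i},\dots,w_{Ki})\in[0,b]^K$ be independent across $i$, with $\E w_{ki}=u_i$ for every $k$. Then
\[
\E\,T(w)\ge\sum_iu_ic[i]-Cb\,\Psi(N)\sqrt N\log^2(2N).
\]
\end{lemma}

\begin{proof}
Write $\Psi=\Psi(N)$ and $m_j=\lfloor4^{j+1}\Psi^2\rfloor+1$. Let $J$ be the largest $j\ge1$ with $m_j\le N$, or $J=0$ if there is none. Then
\[
J\le\log N,\qquad 2^{-J}\le4\Psi/\sqrt N,\qquad \gamma_{m_j}\le\Psi/\sqrt{m_j}<2^{-j-1}\quad(1\le j\le J).
\]

\emph{Step 1: approximating a cover from below.} For each cover $f$ we construct arrays $0=g^0\le g^1\le\dots\le g^J\le f$ such that $c[i]-g^j[i]\le2^{-j}$ for every row. At level $j$, put $t=2^{-j}$ and $s=t/(2K)$, and start from $g=g^{j-1}$. Define
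\[
B=\{i:c[i]-g[i]>t\},\qquad H=\{\bi\in B^K:g[\bi]+t/2<c[\bi]\}.
\]
If $B$ is empty, set $g^j=g$. Otherwise perform the following round, recompute $B$ and $H$, and repeat.

Any sequence of $m_j$ elements of $B$ defines a table. On it, the array $\phi=g+s$ satisfies the first condition in \eqref{eq:gap} with $\gamma=t/2>\gamma_{m_j}$. The second condition must then fail, so the sequence contains a member of $H$. Thus Lemma \ref{lem:container} applies with $m=m_j$. Take
\[
A_k=\{i\in B:f_{ki}\le g_{ki}+s\}.
\]
Every $\bi\in A_1\times\dots\times A_K$ has $c[\bi]\le f[\bi]\le g[\bi]+t/2$, so it is not in $H$. The lemma gives a listed pair $(k,Q)$ with $Q\cap A_k=\emptyset$. Raise $g_{ki}$ by $s$ for all $i\in Q$. This preserves $g\le f$.

\emph{Step 2: counting.} Consider the integer $\Phi=\sum_{i\in B}\lceil(c[i]-g[i]-t)/s\rceil$. Each term is at most $2K$, because $c[i]-g[i]\le2t$. A round lowers $\Phi$ by $|Q|\ge\kappa|B|\ge\kappa\Phi/(2K)$. So a level has at most $C\log(2N)$ rounds. Each row is raised at most $2K$ times within a level, so the increment $h^j=g^j-g^{j-1}\ge0$ has $h^j[i]\le2^{-j}$.

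The list used in a round depends only on $j$ and the current $g$. As $f$ ranges over all covers, the number $N_j$ of possible values of $h^j$ therefore satisfies
\[
\log N_j\le C\log^2(2N)\sum_{j'\le j}m_{j'}\le C\,4^j\Psi^2\log^2(2N).
\]

\emph{Step 3: chaining.} For a fixed value of $h^j$, the variables $\sum_kh^j_{ki}(u_i-w_{ki})$ are independent across $i$, are centered, and lie in intervals of length $b2^{-j}$. Let $\Delta_j$ be the maximum of their sum over the $N_j$ values. Hoeffding's lemma gives
\[
\E\Delta_j\le b2^{-j}(N\log N_j)^{1/2}\le Cb\Psi\sqrt N\log(2N).
\]
Now take $f$ optimal in \eqref{eq:dual}. Since $g^J\le f$,
\[
T(w)\ge\sum_{k,i}g^J_{ki}w_{ki}\ge\sum_iu_ig^J[i]-\sum_{j=1}^J\Delta_j\ge\sum_iu_ic[i]-bN2^{-J}-\sum_{j=1}^J\Delta_j.
\]
Taking expectations completes the proof.
\end{proof}

\begin{lemma}[A table on which two arms are tied together]\label{lem:tight}
For every $m$ there are a table with $M\le m$ rows, arms $a\ne a'$, a number $\lambda\in(0,1]$ and an array $\psi\ge0$ such that
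\begin{equation}\label{eq:tight}
\psi[i]=c[i]\ \text{ for every row},\qquad\psi[\bi]\ge c[\bi]+\lambda\ind\{i_a\ne i_{a'}\}\ \text{ for every }\bi,
\end{equation}
and $\lambda\sqrt M\ge\Psi(m)/\{C\log(2m)\}$.
\end{lemma}

\begin{proof}
Choose $N\le m$ with $\gamma_N\sqrt N=\Psi(m)$. Take a table with $N$ rows and an array $\phi$ that satisfy \eqref{eq:gap} with $\gamma=\gamma_N/2\ge1/(2\sqrt m)$. Let $t(\bi)$ count the ties in $\bi$, that is, the pairs $k<l$ with $i_k=i_l$. Let $\Gamma(\lambda)$ be the value of \eqref{eq:T} with all weights equal to one and with $c[\bi]$ replaced by $c[\bi]-\lambda t(\bi)$. Let $\pi_\lambda$ be an optimal plan, and put $\eta(\lambda)=\sum_\bi\pi_\lambda(\bi)t(\bi)\le K^2N$.

The plan that uses each row once gives $\Gamma(0)\ge\sum_i\phi[i]+\gamma N$. Since $\phi[\bi]\ge c[\bi]-t(\bi)$ for every $\bi$, we have $\Gamma(1)\le\sum_i\phi[i]$. Using $\pi_\lambda$ at $\lambda'$ shows that $\Gamma(\lambda)-\Gamma(\lambda')\le(\lambda'-\lambda)\eta(\lambda)$. With $J=\lceil\log_2(2K^2/\gamma)\rceil\le C\log(2m)$, telescoping gives
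\[
\gamma N\le2^{-J}K^2N+\sum_{j=1}^J2^{-j}\eta(2^{-j}).
\]
So some $\lambda=2^{-j}$ has $\lambda\eta(\lambda)\ge\gamma N/(2J)$. Fix it.

Each $\bi$ has a tie pattern, namely the partition of $[K]$ according to the value of $i_k$. Some pattern with $t_0\ge1$ ties has $\pi_\lambda$-mass at least $\eta(\lambda)/K^{K+2}$. Let $a\ne a'$ be tied in this pattern. Among the support points of $\pi_\lambda$ with this pattern, choose a maximal family $\bi^1,\dots,\bi^M$ in which no two members use a common row. Clearly $M\le N$. The family uses at most $KM$ rows, and the splices that use any one row have mass at most $K$. By maximality, $K^2M\ge\eta(\lambda)/K^{K+2}$. Hence
\[
\lambda\sqrt M\ge\lambda M/\sqrt N\ge\gamma\sqrt N/(CJ),
\]
which is the required bound.

The new table has the splices $\bi^1,\dots,\bi^M$ as its rows. Let $f\ge0$ be an optimal dual solution for $\Gamma(\lambda)$. Then $f[\bi]\ge c[\bi]-\lambda t(\bi)$, with equality on the support of $\pi_\lambda$. Put $\psi_{kr}=f_{ki^r_k}+\lambda t_0/K$ for $r\in[M]$. This gives the equalities in \eqref{eq:tight}. The splice $(r_1,\dots,r_K)$ of the new table is the splice $\bi=(i_1^{r_1},\dots,i_K^{r_K})$ of the old one. In $\bi$, arms $k$ and $l$ are tied only if they are tied in the pattern and $r_k=r_l$. So $t(\bi)\le t_0-\ind\{r_a\ne r_{a'}\}$, which gives the inequalities.
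\end{proof}

\begin{lemma}[Matching moments]\label{lem:moments}
Let $r\ge1$ be an integer, $0<p\le1/2$, and $A=4r/\sqrt p$. There are symmetric probability measures $\mu_0,\mu_1$ on $[-A,A]$ such that
\[
G_0=(1-p)\delta_0+p\mu_0\qquad\text{and}\qquad G_1=(1-p)(\delta_{-1}+\delta_1)/2+p\mu_1
\]
have the same first $r$ moments. Here $\delta_x$ is the point mass at $x$.
\end{lemma}

\begin{proof}
Let $h$ be a polynomial of degree at most $r$ with $|h|\le1$ on $[-A,A]$. Bernstein's inequality states that $|h'(x)|\le r/(A^2-x^2)^{1/2}$. So $|h'|\le2r/A$ on $[-A/2,A/2]$. A second application gives $|h''|\le8r^2/A^2$ on $[-A/4,A/4]\supseteq[-1,1]$.

The functional $h\mapsto\{h(1)+h(-1)\}/2-h(0)$ therefore has norm at most $4r^2/A^2=p/4$ on these polynomials. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\sigma$ on $[-A,A]$ of total variation at most $p/4$. We may symmetrize $\sigma$, and its total mass is zero. Take $\mu_0$ and $\mu_1$ to be $(1-p)\sigma^+/p$ and $(1-p)\sigma^-/p$, each completed to a probability measure by the same atom at zero.
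\end{proof}

\begin{lemma}[A lower bound at one scale]\label{lem:scale}
There is a constant $C_1$, depending only on $K$, with the following property. Put $\Lambda=C_1\log^4n$. If $n\ge C_1$, $m\le n$, $0<p\le1/2$ and $\Psi(m)\ge\Lambda\Psi(\lceil pm\rceil)$, then
\[
\eps_n^*\ge\frac{\sqrt p\,\Psi(m)}{C\sqrt n\log^2n}.
\]
\end{lemma}

\begin{proof}
Take the table of Lemma \ref{lem:tight} and put $D=\lambda\sqrt M$. Then
\begin{equation}\label{eq:D}
D\ge\frac{\Psi(m)}{C\log n}\ge\frac{C_1}{C}\,\Psi(\lceil pm\rceil)\log^3n.
\end{equation}
Apply Lemma \ref{lem:moments} with $r=\lceil\log n\rceil$, and let $s=(M/n)^{1/2}/(2A)$, so that $sA\le1/2$. Draw $x_1,\dots,x_M$ independently, either all from $G_0$ or all from $G_1$. In both cases $\E x_i=0$ and $\E x_i^2\le1+pA^2\le C\log^2n$.

Give arm $a$ the weights $w_{ai}=1+sx_i$, and give all other arms the weights one. Let $P_k$ select an entry of column $k$ with probability proportional to its weight. Define
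\[
V=\frac{T(w)-\sum_ic[i]}{s\sqrt M},\qquad V^\circ=\frac{M\theta^U-\sum_ic[i]}{s\sqrt M}.
\]
Rescaling the weights of arm $a$ to total $M$ turns $T(w)$ into $M\theta^U$. Since $T$ is $1$-Lipschitz, $|V^\circ-V|\le|\sum_ix_i|/\sqrt M$, and the Efron--Stein inequality gives $\operatorname{var}V\le\E x_1^2$. Thus, under either prior,
\begin{equation}\label{eq:conc}
\E(V^\circ-\E V)^2\le C\log^2n.
\end{equation}

\emph{Step 1: the prior $G_1$.} Since $c\ge0$, some optimal plan has the largest possible total mass, which is at least $M-s|\sum_ix_i|$. Its mass on $\{i_a=i_{a'}\}$ is at most $\sum_i\min(1,w_{ai})=M-s\sum_ix_i^-$, where $x^-=\max(-x,0)$. By \eqref{eq:tight},
\[
T(w)\le\sum_ic[i]+s\sum_i\psi_{ai}x_i-\lambda s\Big(\sum_ix_i^--\Big|\sum_ix_i\Big|\Big).
\]
Under $G_1$ we have $\E x_i^-\ge1/4$. Hence $\E V\le-D/4+C\log n$.

\emph{Step 2: the prior $G_0$.} Let $I$ be the set of rows whose $x_i$ is drawn from the component $\mu_0$. Define $w'$ to be zero outside $I$, with $w'_{ai}=1+x_i/A$ and $w'_{ki}=1$ for $i\in I$ and $k\ne a$. The array $w-sAw'$ is nonnegative and constant across arms. Superadditivity therefore gives
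\[
T(w)\ge\sum_ic[i]+sA\Big\{T(w')-\sum_{i\in I}c[i]\Big\}.
\]
Given a nonempty $I$, Lemma \ref{lem:table} applies to $w'$ on those rows, with $b=2$ and $u_i=1$. Since $\E|I|=pM\le\lceil pm\rceil$, inequality \eqref{eq:growth} gives
\[
\E\{\Psi(|I|)\,|I|^{1/2}\}\le2\Psi(\lceil pm\rceil)(pM)^{1/2},
\]
with the convention $\Psi(0)=0$. As $A\sqrt p=4r$, we obtain $\E V\ge-C\Psi(\lceil pm\rceil)\log^3n$.

Choose $C_1$ large. By \eqref{eq:D}, \eqref{eq:conc} and Chebyshev's inequality, $V^\circ\ge-D/16$ under $G_0$ and $V^\circ\le-3D/16$ under $G_1$, each with probability at least $0.9$. On these events, the values of $\theta^U$ are separated by at least $Ds/(8\sqrt M)$.

\emph{Step 3: the priors cannot be distinguished.} Suppose we observe independent Poisson counts with means $\tau w_{ai}$, where $\tau=4n/M$. Their total has mean at least $2n$, so it is at least $n$ with probability tending to one. In that case the counts can be used to simulate the experiment, because they provide $n$ independent draws from $P_a$ and the other marginals are known.

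Let $L_x$ be the likelihood ratio of $\mathrm{Poisson}\{\tau(1+sx)\}$ to $\mathrm{Poisson}(\tau)$. Under the latter distribution, $\E(L_xL_{x'})=\exp(\tau s^2xx')$. Since $\tau s^2A^2=1$,
\[
\E\Big\{\int L_x\,d(G_0-G_1)(x)\Big\}^2=\sum_{j>r}\frac{(\tau s^2)^j}{j!}\Big\{\int x^j\,d(G_0-G_1)(x)\Big\}^2\le\frac8{(r+1)!}.
\]
The total variation distance between the two distributions of all $M$ counts is therefore at most $n\{2/(r+1)!\}^{1/2}$, which tends to zero.

An estimator with margin below $Ds/(16\sqrt M)$ would give a test between the priors with both error probabilities at most $0.2+o(1)$. This is impossible for $n\ge C_1$. Finally, $s/\sqrt M=\sqrt p/(8r\sqrt n)$, and the result follows from \eqref{eq:D}.
\end{proof}

\subsection{The proof of Theorem \ref{thm:score}}

\begin{proof}
\textbf{Case 1.} Put $b=1/\underline e$. Deleting one unit lowers $T(w)$ by an amount in $[0,b]$, so replacing one unit changes it by at most $b$. By McDiarmid's inequality, with probability at least $1-\alpha$,
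\begin{equation}\label{eq:mcd}
|\hat\theta^U-\E\hat\theta^U|\le b\{\log(2/\alpha)/(2n)\}^{1/2}.
\end{equation}

To bound the mean from above, select an optimal plan measurably, divide it by $n$, and regard it as a random measure on $\Y$. By Assumption \ref{as:ign}, its expectation has $k$th marginal at most $P_k$. Adding a multiple of the product of the $K$ remainders completes this expectation to a coupling. Since $c\ge0$, we get $\E\hat\theta^U\le\theta^U$.

For the other direction, fix a coupling $\pi$. Independently for each unit, draw $Z_i\in\Y$ from the conditional distribution of $\pi$ given that coordinate $W_i$ equals $Y_i$. The table $Z_1,\dots,Z_n$ agrees with the data wherever the weight is positive, so it gives the same $T(w)$. For bounded measurable $h$, Assumption \ref{as:ign} gives
\[
\E\{w_{ki}h(Z_i)\}=\int h\,d\pi\qquad\text{for every }k.
\]
Thus $u_i=\E(w_{ki}\mid Z_i)$ does not depend on $k$, and $\E\{u_ic(Z_i)\}=\int c\,d\pi$. Applying Lemma \ref{lem:table} conditionally on the table gives
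\[
\E\hat\theta^U\ge\int c\,d\pi-Cb\rho_n\log^2(2n).
\]
Take the supremum over $\pi$ and combine with \eqref{eq:mcd}.

\medskip\noindent\textbf{Case 2.} First,
\begin{equation}\label{eq:param}
\eps_n^*\ge1/(C\sqrt n).
\end{equation}
Indeed, some two points of $\Y$ have scores at least $1/2$ apart. Changing one coordinate at a time, we find two points that differ in a single arm and have scores at least $1/(2K)$ apart. For a mixture of these two points, $\theta^U$ is the mean score. Mixing weights $1/2$ and $1/2+1/(10\sqrt n)$ give samples within total variation distance $0.15$, by Pinsker's inequality. This proves \eqref{eq:param}.

Now let $1/p=\lceil\exp\{(\log n\,\log\log n)^{1/2}\}\rceil$, $J=\lceil(\log n/\log\log n)^{1/2}\rceil$ and $m_j=\lceil p^jn\rceil$. Then $m_{j+1}=\lceil pm_j\rceil$ and $m_J=1$. Suppose $\Psi(m_j)\ge\Lambda\Psi(m_{j+1})$ for some $j<J$. The first such $j$ has $\Psi(m_j)\ge\Lambda^{-J}\Psi(n)$, and we apply Lemma \ref{lem:scale} with $m=m_j$. If there is no such $j$, then $\Psi(n)\le\Lambda^J$ and we apply \eqref{eq:param}. In either case,
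\[
\eps_n^*\ge\frac{\sqrt p\,\rho_n}{C\Lambda^J\log^2n}\ge\rho_n\exp\{-C(\log n\,\log\log n)^{1/2}\}.\qedhere
\]
\end{proof}

\subsection{The proof of Theorem \ref{thm:event}}

\begin{proof}
\textbf{Case 1.} The constant estimator gives $\eps_n^*\le1/2$. Take a table with $KM$ rows in $S$ and no rainbow splice in $S$. If individuals are uniformly drawn rows, then $\theta^U=1$. Alternatively, partition the rows at random into $K$ groups of size $M$, and draw arm $k$ uniformly from group $k$. Then $\theta^U=0$.

Reveal the sampled row indices in both models. Given the assignments, they are distinct with probability at least $1-n^2/M$. On that event they are, by symmetry, uniform among sequences of distinct indices. So the total variation distance between the models tends to zero as $M\to\infty$. No margin below $1/2$ is possible.

\medskip\noindent\textbf{Case 2.} Suppose \eqref{eq:gap} holds for a table with $m$ rows. Then all rows lie in $S$, and $\phi[i]\le1-\gamma$. Put $h=\gamma/(K-1)$, and classify the rows by the vector $(\lfloor\phi_{ki}/h\rfloor)_{k<K}$. Each coordinate takes at most $(1-\gamma)/h+1\le1/h$ values. A rainbow splice within one class has
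\[
c[\bi]\le\phi[\bi]<\phi[i_K]+(K-1)h\le1,
\]
so it lies outside $S$. Each class therefore has at most $d$ rows, and $m\le dh^{-(K-1)}$. Together with $\gamma_m\le1$, this gives
\begin{equation}\label{eq:pack}
\gamma_m\le(K-1)\min(1,d/m)^{1/(K-1)}\le(K-1)(d/m)^{1/q}.
\end{equation}
Since $q\ge2$, it follows that $\rho_n\le(K-1)(d/n)^{1/q}$. Theorem \ref{thm:score} now gives the upper bound.

For the lower bound, taking $\phi=0$ shows that $\Psi(m)=\sqrt m$ for $m\le d$. Let $p=1/(2\Lambda^2)$. If $pd\ge1$, then $\Psi(\lceil pd\rceil)\le(2pd)^{1/2}=\Psi(d)/\Lambda$, and Lemma \ref{lem:scale} with $m=d$ gives the claim. If $pd<1$, then $\sqrt d\le C\log^4n$, and \eqref{eq:param} gives it.

\medskip\noindent\textbf{Case 3.} For the event $S_L$, Proposition \ref{prop:pair} and \eqref{eq:pack} show that $\Psi(m)$ is within a factor $C$ of $\sqrt m\min(1,d/m)^{1/(K-1)}$. Since $1/2-1/(K-1)\ge1/6$, we have $\Psi(\lceil pn\rceil)\le Cp^{1/6}\Psi(n)$ whenever $1/n\le p\le1$. So Lemma \ref{lem:scale} applies with $m=n$ and $p=1/(C\log^{24}n)$, for a large enough $C$ and all large $n$. It gives the stated bound.
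\end{proof}

\subsection{The proof of Proposition \ref{prop:compare}}

\begin{proof}
Consider first one acyclic system $S$. Relabel the arms so that every arc $j\to k$ has $j<k$. Take $m$ rows in $S$ and sort each column in increasing order. An inequality between two columns that holds in every row also holds between their entries of equal rank. Hence any splice whose ranks increase with $k$ lies in $S$.

Cut each column into consecutive blocks of $K$ ranks. For $t=0,\dots,\lfloor m/K\rfloor-K$, form a group from block $t+k$ of column $k$, for $k=1,\dots,K$. Within a group, join each column to the $K$ original rows that supply its block. This bipartite graph has maximum degree $K$. By K\H{o}nig's edge-coloring theorem, it splits into $K$ matchings. Each of them covers every column, and so is a rainbow splice in $S$.

Altogether we obtain at least $m-K^2$ rainbow splices in $S$, no two of which share an entry. If \eqref{eq:gap} holds, then
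\[
m(1-\gamma)\ge\sum_i\phi[i]\ge m-K^2,
\]
so $\gamma\le K^2/m$. For a union of $r$ systems, at least $m/r$ rows lie in one system, and the same argument applies to those rows. Thus $\gamma_m\le\min(1,rK^2/m)\le K(r/m)^{1/2}$, which gives the bound on $\rho_n$.

Now suppose the arc $j\to k$ lies on a directed cycle. Summing the other inequalities around the cycle shows that, on $S$, the difference $y(k)-y(j)$ is confined to a bounded interval. Let $D$ exceed its length and let $z\in S$. The rows $z+iD(1,\dots,1)$, $i=1,2,\dots$, all lie in $S$, and none of their rainbow splices does. So $d=\infty$.
\end{proof}

\subsection{The proof of Proposition \ref{prop:pair}}

\begin{proof}
Take $K$ rows that satisfy \eqref{eq:pair}. By duality for the assignment problem, each row $i$ has a vector $v_i\in\R^K$ such that, for every $k$, coordinate $k$ of $z_i(k)-v_i$ is a largest coordinate. Order the rows as $(i_1,\dots,i_K)$ so as to maximize $\sum_kv_{i_kk}$. For any permutation $\sigma$,
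\[
\sum_k\{z_{i_k}(k)\}_{\sigma(k)}=\sum_kv_{i_k\sigma(k)}+\sum_k\{z_{i_k}(k)-v_{i_k}\}_{\sigma(k)}.
\]
The identity maximizes both sums on the right, so this rainbow splice satisfies \eqref{eq:pair}. A table with rows in $S_L$ therefore has no rainbow splice in $S_L$ exactly when it has at most $K-1$ rows with each label. Hence $d=L(K-1)$.

For the bound on $\gamma_m$, put $h=\lceil m/L\rceil^{-1/(K-1)}$ and $\gamma=h/(2K\cdot K!)$. Give each label at most $\lceil m/L\rceil$ rows. Within a label, assign to the rows distinct points $v_i$ of the grid of spacing $h$ in $[0,1]^{K-1}\times\{0\}$. Let row $i$ have outcome $v_i$ in every arm, so that it lies in $S_L$. With $\bar v_i$ the mean of the coordinates of $v_i$, define
\[
\phi_{ki}=\frac{1-\gamma}K+\frac{v_{ik}-\bar v_i}{2K}\ge0.
\]
Then $\phi[i]=1-\gamma$.

Let $\bi$ be a rainbow splice in $S_L$, and put $s(\sigma)=\sum_kv_{i_k\sigma(k)}$. The identity maximizes $s$, and the average of $s$ over all permutations is $\sum_k\bar v_{i_k}$. The points $v_{i_1}$ and $v_{i_2}$ agree in coordinate $K$ and differ by at least $h$ in some coordinate $j$. So $s$ changes by at least $h$ when $\{\sigma(1),\sigma(2)\}$ is switched from $(j,K)$ to $(K,j)$. The maximum of $s$ therefore exceeds its average by at least $h/K!$, and
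\[
\phi[\bi]\ge1-\gamma+h/(2K\cdot K!)=1.
\]
Rainbow splices outside $S_L$ have score zero. Thus \eqref{eq:gap} holds.
\end{proof}

\end{document}
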